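\documentclass[11pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E\,}
\newcommand{\dv}{\mathrm d}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Matrix harmonic analysis beyond rank one]{Matrix harmonic analysis beyond rank one: stick-breaking and Dyson's threefold way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every Dyson index $\beta>0$, the rank-one multivariate Bessel and Heckman-Opdam functions are the Fourier and Mellin transforms of a Dirichlet mean. We determine how far these two identities extend in rank. The first extends to full rank for every $\beta$ and every size $N$: the Dirichlet vector is replaced by a random doubly stochastic matrix, built by stick-breaking along the random transposition walk. The second is rigid. For fixed $\beta$, the rank-$k$ Heckman-Opdam function is the Mellin transform of random polynomials in the eigenvalues, for arbitrarily large $N$, if and only if $k=1$; or $k=2$ and $\beta$ is an integer; or $k=3$ and $\beta=8$; or $\beta\in\{1,2,4\}$.
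\end{abstract}

\maketitle

\section{Introduction and Main results}

\subsection{Overview}

Let $U$ be a Haar distributed orthogonal, unitary or symplectic matrix of size $N$. These are the three classes $\beta=1,2,4$ of Dyson~\cite{Dyson62}. For $A=\mathrm{diag}(a)$, the roles of the Fourier and Mellin transforms of $U^*AU$ are played by the Harish-Chandra and Gelfand-Naimark integrals
\begin{equation}\label{classical}
 \E\exp\Big(\sum_{i,j}|U_{ij}|^2a_ib_j\Big),\qquad
 \E\prod_{j=1}^N\det\big([U^*AU]_{j\times j}\big)^{s_j-s_{j+1}},
\end{equation}
where $[\,\cdot\,]_{j\times j}$ is the top left corner and $s_{N+1}=0$. Both integrals continue to all $\beta>0$, as the \emph{multivariate Bessel function} $\mathcal B_a(b)$ and the \emph{Heckman-Opdam hypergeometric function} $\mathcal F_{\log a}(s)$. The groups have no such continuation. Edelman~\cite{Edelman10} proposed to compute nevertheless with a ``ghost'' Haar matrix for every $\beta$.

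A part of this ghost is an honest random variable. If $\sigma$ has the Dirichlet law with all $N$ parameters equal to $\beta/2$, then
\begin{equation}\label{rankone}
 \mathcal B_a(u,0,\ldots,0)=\E e^{u\sum_i\sigma_ia_i},\qquad
 \mathcal F_{\log a}(u,0,\ldots,0)=\E\Big(\sum_i\sigma_ia_i\Big)^u;
\end{equation}
see Zhang~\cite[Corollary 3.3]{Zhang25}. Thus $\sigma_i$ stands in for $|U_{i1}|^2$. Zhang uses~\eqref{rankone} to find the limits of both functions at high temperature, that is, as $N\beta/2\to c$. Dirichlet means also describe the high temperature convolution of~\cite{MP22,BGCG22}, whose positivity was recently proved by Mergny~\cite{Mergny26}.

It is natural to ask how many further columns of the ghost exist. What distinguishes~\eqref{classical} and~\eqref{rankone} from other integral formulas is that the random object is sampled once, without reference to $a$, and the quantities being transformed are then polynomials in $a$. The known representations for all $N$ and $\beta$ do not have this property. R\"osler's theorem~\cite{Rosler99} gives a separate measure for each $a$, and the $\beta$-corners process~\cite{BG15,GM20} extracts roots of polynomials at every step. To our knowledge, the closest result is Dunkl's integral over unistochastic matrices~\cite{Dunkl95}, which concerns $N=3$ and $\beta>1$.

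We answer the question for both transforms, and the two answers are opposite:
\begin{itemize}
\item for the Fourier transform, all $N$ columns exist for every $\beta>0$, and they have an explicit stick-breaking construction;
\item for the Mellin transform, with $\beta$ fixed and $N$ large, two columns exist only for integer $\beta$, three only for $\beta=1,2,4,8$, and four or more only for $\beta=1,2,4$.
\end{itemize}
The second statement assumes no group, algebra or invariance. It recovers the threefold way, with its octonionic exception, from a moment problem for Jack polynomials.

\subsection{Preliminaries and main results}

Throughout, $\theta=\beta/2>0$ and $\one=(1,\ldots,1)$. We write $|\cdot|$ for the Euclidean norm, $p_m$ for the power sums and $e_m$ for the elementary symmetric polynomials. Random polynomials have real coefficients.

\subsubsection{The corners process}
Let $a\in\R^N$ and $x^N=a$. Given $x^{j+1}\in\R^{j+1}$, let $x^j\in\R^j$ be the roots of
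\begin{equation}\label{corners}
 \sum_{i=1}^{j+1}\sigma_i\prod_{l\ne i}(z-x^{j+1}_l),
\end{equation}
where $\sigma$ is a fresh Dirichlet vector with all parameters equal to $\theta$. These roots interlace with $x^{j+1}$. The array $(x^j)$ is the \emph{$\beta$-corners process with top row $a$}. The construction commutes with affine maps of $\R$.

The Gaussian $\beta$-ensemble of size $N$ is the law with density proportional to $\prod_{i<j}|a_i-a_j|^\beta e^{-|a|^2/2}$. If the top row has this law, then $x^k$ is, up to ordering, the Gaussian $\beta$-ensemble of size $k$; see~\cite[Chapter 4]{ForresterBook} and~\cite{GS15}.

\subsubsection{Symmetric functions}
Let $P_\lambda$ be the Jack polynomial with parameter $\alpha=1/\theta$ in the notation of~\cite{Macdonald_book}. In any number of variables, put $\widehat P_\lambda(x)=P_\lambda(x)/P_\lambda(\one)$. By~\cite[Section 6]{OO97}, if $\lambda$ has at most $j$ parts then
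\begin{equation}\label{branching}
 \E\big[\widehat P_\lambda(x^j)\,\big|\,x^{j+1}\big]=\widehat P_\lambda(x^{j+1}).
\end{equation}
For $a\in(0,\infty)^N$, the Heckman-Opdam function has the representation~\cite{BG15,Sun16}
\begin{equation}\label{HO}
 \mathcal F_{\log a}(s;\theta)=\E\prod_{j=1}^N\big(x^j_1\cdots x^j_j\big)^{s_j-s_{j+1}},
\end{equation}
where the spectral parameter is shifted to match~\eqref{classical}. Iterating~\eqref{branching} gives $\mathcal F_{\log a}(\lambda;\theta)=\widehat P_\lambda(a)$ for partitions $\lambda$. We write $(n^k)$ for the partition with $k$ parts equal to $n$.

Let $W$ be a finite reflection group on $\R^N$, with positive roots $R_+$, reflections $\tau_\alpha$, and an invariant multiplicity function $\kappa\ge0$. The \emph{Dunkl kernel} $f=K_\kappa(\cdot,y)$ is the entire solution of
\begin{equation}\label{dunkl}
 \partial_if(x)+\sum_{\alpha\in R_+}\kappa_\alpha\alpha_i\frac{f(x)-f(\tau_\alpha x)}{\la\alpha,x\ra}=y_if(x)\quad(1\le i\le N),\qquad f(0)=1;
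\end{equation}
see~\cite{Dunkl91,Opdam93}. Taking $W=S_N$ and $\kappa\equiv\theta$, the multivariate Bessel function is
\[
 \mathcal B_a(b;\theta)=\frac1{N!}\sum_{w\in S_N}K_\theta(wb,a).
\]

\subsubsection{Main results}
Let $(w_t)_{t\ge0}$ be the random walk on $N\times N$ permutation matrices in which $w_0$ is uniform and each transposition is applied at rate $\theta$. Define
\begin{equation}\label{Sigma}
 \Sigma_\theta=\int_0^\infty e^{-t}w_t\,\dv t .
\end{equation}
Equivalently, break a unit stick with independent $\mathrm{Beta}\big(1,\theta\binom N2\big)$ proportions, and use the pieces as weights for the successive states of the walk.

\begin{theorem}[The Fourier transform]\label{thm_F}
For every $N\ge2$ and $\theta>0$, the matrix $\Sigma_\theta$ is doubly stochastic, each of its rows and columns is a Dirichlet vector with all parameters equal to $\theta$, and
\begin{equation}\label{main_F}
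 \mathcal B_a(b;\theta)=\E\exp\Big(\sum_{i,j=1}^N(\Sigma_\theta)_{ij}\,a_ib_j\Big),\qquad a,b\in\C^N.
\end{equation}
\end{theorem}

Theorem~\ref{thm_dunkl} gives the corresponding formula for every finite reflection group. We record two consequences. For a single column, the first is a case of a theorem of Letac and Piccioni~\cite{LP18}.

\begin{corollary}[Monotonicity in the temperature]\label{cor_mono}
If $0<\theta<\theta'$, then $\E\varphi(\Sigma_{\theta'})\le\E\varphi(\Sigma_\theta)$ for every convex $\varphi:\R^{N\times N}\to\R$. In particular, $\mathcal B_a(b;\theta)$ is non-increasing in $\theta$ for real $a,b$.
\end{corollary}

\begin{corollary}[Finite rank at high temperature]\label{cor_ht}
Let $\theta_N\to0$ and $a^{(N)}\in\R^N$. Suppose that $\mathcal B_{a^{(N)}}(iu,0,\ldots,0;\theta_N)\to\widehat\nu(u)$ for all real $u$, where $\widehat\nu$ is the characteristic function of a probability measure $\nu$. Then for every fixed $k$ and all real $u_1,\ldots,u_k$,
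\[
 \mathcal B_{a^{(N)}}(iu_1,\ldots,iu_k,0,\ldots,0;\theta_N)\to\widehat\nu(u_1)\cdots\widehat\nu(u_k).
\]
\end{corollary}

For imaginary arguments this carries the rank-one limits of~\cite{Zhang25} to every finite rank, with no further tail condition. Under moment assumptions, the factorisation is known from~\cite{BGCG22}.

We turn to the multiplicative setting. Call $(k,\beta)$ \emph{admissible} in the following cases:
\[
\begin{array}{c|c|c|c}
 k=1&k=2&k=3&k\ge4\\ \hline
 \beta>0&\beta\in\{1,2,3,\ldots\}&\beta\in\{1,2,4,8\}&\beta\in\{1,2,4\}
\end{array}
\]

\begin{theorem}[The Mellin transform]\label{thm_M}
Fix $k\ge1$ and $\beta=2\theta>0$. The following statements are equivalent.
\begin{enumerate}
\item The pair $(k,\beta)$ is admissible.
\item For every $N\ge k$ there are random polynomials $Q_1,\ldots,Q_k$ in $N$ variables, positive on $(0,\infty)^N$, such that, with $s_{k+1}=0$,
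\begin{equation}\label{main_M}
 \mathcal F_{\log a}(s_1,\ldots,s_k,0,\ldots,0;\theta)=\E\prod_{j=1}^kQ_j(a)^{s_j-s_{j+1}},\qquad a\in(0,\infty)^N,\ s\in\C^k.
\end{equation}
\item For infinitely many $N$ there is a random polynomial $Q$ in $N$ variables such that
\begin{equation}\label{moments}
 \E Q(a)^n=\widehat P_{(n^k)}(a),\qquad a\in(0,\infty)^N,\ n=1,2,\ldots
\end{equation}
\end{enumerate}
\end{theorem}

The content of the theorem is the implication from (3) to (1). It rules out a ghost Haar matrix even at the level of its squared minors. Recall that for $\beta=1,2$ the spectrum $c$ of $\mathrm{diag}(a)\,U\,\mathrm{diag}(b)\,U^*$ satisfies
\begin{equation}\label{ghost}
 e_j(c)=\sum_{|I|=|J|=j}m_{I,J}\prod_{i\in I}a_i\prod_{l\in J}b_l,\qquad
 \E\widehat P_\lambda(c)=\widehat P_\lambda(a)\widehat P_\lambda(b),
\end{equation}
where $m_{I,J}=|\det U_{I,J}|^2$.

\begin{corollary}[No ghost minors]\label{cor_ghost}
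Let $\beta\notin\{1,2,4\}$, and let $N$ be sufficiently large, depending on $\beta$. There are no real random variables $m_{I,J}$ such that $c$, defined by the first identity in~\eqref{ghost}, satisfies the second for all $\lambda$ and all $a,b\in\R^N$.
\end{corollary}

\subsubsection{Strategy of the proofs}
Theorem~\ref{thm_F} is a Feynman-Kac formula for the radial component of~\eqref{dunkl}. The main implication of Theorem~\ref{thm_M} takes five steps.

\smallskip\noindent\emph{Step I.} The moments~\eqref{moments} determine $\E\log|Q(z\one-a)|$ for real $z$. Integrating in $z$ shows that all roots are real.

\smallskip\noindent\emph{Step II.} We evaluate $Q$ at a Gaussian vector and let $N\to\infty$. For each $z$, the moments converge to those of the characteristic polynomial of the Gaussian $\beta$-ensemble of size $k$.

\smallskip\noindent\emph{Step III.} In this limit $Q$ depends on exactly $k+\beta k(k-1)/2$ Gaussian coordinates. We obtain a real-rooted harmonic polynomial in finitely many variables.

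\smallskip\noindent\emph{Step IV.} Real-rootedness gives a pointwise bound on its gradient. The second moments show that this bound is an equality.

\smallskip\noindent\emph{Step V.} Equality forces the polynomial to be the characteristic polynomial of a simple Euclidean Jordan algebra, and these algebras are classified.

\subsubsection{Organisation of the paper}
Section~\ref{s2} contains the formula for the Dunkl kernel and the rigidity results behind Steps IV and V. Section~\ref{s3} proves the main results, and Section~\ref{s4} discusses their scope. Appendix~\ref{app} constructs the polynomials in the admissible cases from the standard theory of symmetric cones.

\section{Stick-breaking, hyperbolic polynomials and Jordan algebras}\label{s2}

\subsection{Stick-breaking on a reflection group}

\begin{theorem}\label{thm_dunkl}
Let $W$ be a finite reflection group and $\kappa\ge0$. Let $(w_t)$ start at the identity and be multiplied on the left by $\tau_\alpha$ at rate $\kappa_\alpha$, for each $\alpha\in R_+$. Put $\Sigma=\int_0^\infty e^{-t}w_t\,\dv t$. Then
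\[
 K_\kappa(x,y)=\E e^{\la\Sigma x,y\ra},\qquad x,y\in\C^N,
\]
where $\la\cdot,\cdot\ra$ is extended bilinearly.
\end{theorem}

\begin{proof}
Let $f=K_\kappa(\cdot,y)$. Multiplying~\eqref{dunkl} by $x_i$ and summing over $i$ cancels the denominators:
\begin{equation}\label{radial}
 \la x,\nabla f(x)\ra+\sum_{\alpha\in R_+}\kappa_\alpha\big(f(x)-f(\tau_\alpha x)\big)=\la x,y\ra f(x).
\end{equation}
Hence $\Phi(t,w)=f(e^{-t}wx)$ satisfies
\[
 \partial_t\Phi(t,w)+\sum_{\alpha\in R_+}\kappa_\alpha\big(\Phi(t,\tau_\alpha w)-\Phi(t,w)\big)+\la e^{-t}wx,y\ra\,\Phi(t,w)=0.
\]
Therefore $\Phi(t,w_t)\exp\int_0^t\la e^{-s}w_sx,y\ra\,\dv s$ is a bounded martingale. It starts at $f(x)$, and it converges to $e^{\la\Sigma x,y\ra}$ because $f(0)=1$.
\end{proof}

\begin{remark}
Expanding in $y$ shows that Dunkl's intertwining operator is $V_\kappa p(x)=\E p(\Sigma x)$ on polynomials. This makes R\"osler's positivity theorem~\cite{Rosler99} explicit for every $W$. Equation~\eqref{radial} and the semigroup generated by the reflections already occur in Dunkl's degree-by-degree construction of $V_\kappa$~\cite{Dunkl91,DX14}, and~\eqref{radial} is studied along rays in~\cite{RdJ02}. What we add is the summation over paths. Stick-breaking along a general Markov chain is studied in~\cite{DLS23}.
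\end{remark}

\subsection{Hyperbolic polynomials}

Let $E$ be a Euclidean space and $k\ge2$. A real polynomial $h(z,y)$ on $\R\times E$ is called \emph{hyperbolic of degree $k$} if it is homogeneous of degree $k$ and
\[
 h(z,y)=\prod_{i=1}^k(z-x_i(y)),\qquad x_1(y)\le\ldots\le x_k(y)\ \text{real},
\]
for all $y\in E$. Then $p_m(x(y))$ is a homogeneous polynomial of degree $m$ in $y$. The operators $\nabla$ and $\Delta$ act on $y$. For $x\in\R^k$ we write $\mathring x=x-k^{-1}p_1(x)\one$.

\begin{lemma}\label{lem_hyp}
Let $h$ be hyperbolic of degree $k$. For $y,v\in E$ and $z\in\R$,
\begin{gather}
 |x(y+v)-x(y)|\le|x(v)|,\qquad|\mathring x(y+v)-\mathring x(y)|\le|\mathring x(v)|,\label{lip}\\
 (\partial_vh)^2\le|x(v)|^2\,(h_z^2-hh_{zz}),\label{grad}\\
 |\partial_v^2h|\le C_k\,(|z|+|x(y)|)^{k-2}\,|x(v)|^2,\label{hess}
\end{gather}
where $h$ and its derivatives are evaluated at $(z,y)$, and $C_k$ depends only on $k$.
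\end{lemma}

\begin{proof}
The Helton-Vinnikov theorem, in the form of~\cite{HV07,LPR05}, states that a hyperbolic polynomial of degree $k$ on $\R\times\R^2$ equals $\det(z-sA-tB)$ for some real symmetric $k\times k$ matrices $A,B$. Apply it to $h(z,sy+tv)$. Then $\tr A^2=|x(y)|^2$ and $\tr B^2=|x(v)|^2$.

The first bound in~\eqref{lip} is the Hoffman-Wielandt inequality. Squaring it and subtracting $p_1(x(v))^2/k$ gives the second. Away from the roots,
\[
 \partial_vh=-h\,\tr\big((z-A)^{-1}B\big),\qquad h_z^2-hh_{zz}=h^2\,\tr(z-A)^{-2},
\]
so~\eqref{grad} follows from the Cauchy-Schwarz inequality and continuity. Finally, $\partial_v^2h$ is a universal polynomial, homogeneous of degree $k-2$ in $z-A$ and of degree $2$ in $B$. This gives~\eqref{hess}.
\end{proof}

We shall meet hyperbolic polynomials which satisfy
\begin{equation}\label{normal}
 |x(y)|=|y|,\qquad\Delta h+\theta h_{zz}=0.
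\end{equation}
For these,~\eqref{grad} reads $|\nabla h|^2\le h_z^2-hh_{zz}$. Second moments are enough to detect equality. From now on, $\gamma$ denotes the Gaussian $\beta$-ensemble of size $k$, and $\phi(z,\gamma)=\prod_i(z-\gamma_i)$.

\begin{proposition}\label{prop_eq}
Let $h$ be a random hyperbolic polynomial of degree $k$ on $\R\times\R^D$ which satisfies~\eqref{normal}. Let $Y$ be an independent standard Gaussian vector in $\R^D$. If $\E h(z,Y)^2=\E\phi(z,\gamma)^2$ for all real $z$, then almost surely
\begin{equation}\label{eikonal}
 |\nabla h|^2=h_z^2-hh_{zz}\quad\text{on }\R\times\R^D.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal N=\la y,\nabla\ra-\Delta$. For polynomials $f,g$ one has $\E[f\,\mathcal Ng](Y)=\E\la\nabla f,\nabla g\ra(Y)$. By homogeneity and~\eqref{normal},
\begin{equation}\label{OU}
 \mathcal Nh=kh-zh_z+\theta h_{zz}.
\end{equation}
Let $H_m$ be the monic Hermite polynomial with $\theta H_m''-zH_m'=-mH_m$, and expand
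\[
 h(z,y)=\sum_{j=0}^kI_j(y)H_{k-j}(z).
\]
Then~\eqref{OU} says that $\mathcal NI_j=jI_j$. Given $h$, the variables $I_j(Y)$ are therefore orthogonal. With $m_j=\E I_j(Y)^2$, we obtain
\begin{align}
 \E h(z,Y)^2&=\sum_jm_jH_{k-j}(z)^2,\label{sum1}\\
 \E\big[h_z^2-hh_{zz}-|\nabla h|^2\big](z,Y)&=\sum_jm_j\big((H_{k-j}')^2-H_{k-j}H_{k-j}''-jH_{k-j}^2\big)(z).\label{sum2}
\end{align}
Here the $m_j$ are finite by~\eqref{sum1}.

We repeat the computation for $\gamma$, with the operator
\[
 \mathcal N_\beta=\sum_i\big(\gamma_i\partial_i-\partial_i^2\big)-\beta\sum_{i\ne j}\frac1{\gamma_i-\gamma_j}\partial_i .
\]
It satisfies the same integration by parts formula on symmetric polynomials, since the density of $\gamma$ vanishes where two coordinates meet. We have $\partial_i^2\phi=0$ and $\sum_{i\ne j}\partial_i\phi/(\gamma_i-\gamma_j)=-\phi_{zz}/2$. Thus $\mathcal N_\beta\phi=k\phi-z\phi_z+\theta\phi_{zz}$, as in~\eqref{OU}. Hence~\eqref{sum1} and~\eqref{sum2} hold for $\phi(z,\gamma)$, with some numbers $m_j'$.

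The polynomials $H_m^2$ are linearly independent, so the hypothesis gives $m_j'=m_j$. But $|\nabla_\gamma\phi|^2=\phi_z^2-\phi\phi_{zz}$ identically, so the right side of~\eqref{sum2} is zero. The integrand on the left side is a non-negative polynomial in $(z,Y)$. Taking $z$ rational, we see that this polynomial is almost surely zero.
\end{proof}

\subsection{Jordan algebras}

A \emph{Euclidean Jordan algebra} is a Euclidean space with a commutative bilinear product $\circ$ and a unit, such that the operators $L_y:v\mapsto y\circ v$ are symmetric and $L_y$ commutes with $L_{y\circ y}$. Its rank is the degree of the minimal polynomial of a generic element. It is an orthogonal direct sum of simple ideals. By the classification of Jordan, von Neumann and Wigner (\cite{JNW34}, \cite[Chapter V]{FK94}), a simple algebra of rank $k\ge2$ has dimension
\begin{equation}\label{JNW}
 k+d\,k(k-1)/2\quad\text{with $(k,d)$ admissible},
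\end{equation}
and every such $d$ occurs.

\begin{theorem}\label{thm_jordan}
Let $\theta>0$. Let $h$ be hyperbolic of degree $k\ge2$ on $\R\times\R^D$, and assume~\eqref{normal} and~\eqref{eikonal}. Then $\R^D$ carries the structure of a simple Euclidean Jordan algebra of rank $k$, with characteristic polynomial $h$.
\end{theorem}

For $k=3$ this is close to Cartan's classification of isoparametric cubics, which Tkachev~\cite{Tkachev14} treats by means of Jordan algebras.

\begin{proof}
\emph{Step I: The roots are generically simple.} Consider the open set of $y$ where the number of distinct roots is maximal. There the multiplicities are locally constant and the roots are analytic. If $x_i$ has multiplicity $m$, write $h=(z-x_i)^m\tilde h$. As $z\to x_i$,
\[
 0=\Delta h+\theta h_{zz}=m(m-1)\big(|\nabla x_i|^2+\theta\big)(z-x_i)^{m-2}\tilde h+O\big(|z-x_i|^{m-1}\big),
\]
so $m=1$. Thus the discriminant is not identically zero, and the roots are simple on a dense open set $\mathcal U$.

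\smallskip\noindent\emph{Step II: Their gradients are orthonormal.} On $\mathcal U$ put $c_i=\nabla x_i$. At $z=x_i$ we have $h=0$ and $\nabla h=-h_zc_i$, so~\eqref{eikonal} gives $|c_i|=1$. By~\eqref{lip} and~\eqref{normal}, the map $x$ is $1$-Lipschitz. Hence the Gram matrix $M$ of the $c_i$ satisfies $M\le I$. As $I-M$ has zero diagonal, $M=I$.

Fix $y\in\mathcal U$ and a small $t\in\R^k$. The function $f=\sum_it_ix_i$ has a gradient of constant length, so $(\mathrm{Hess}\,f)\nabla f=0$. Its gradient flow therefore moves along straight lines at constant velocity. Along the flow, $\dot x_i=\la c_i,\nabla f\ra=t_i$. At time one we find
\begin{equation}\label{flat}
 x(y_t)=x(y)+t,\qquad y_t:=y+\sum_it_ic_i(y).
\end{equation}
Differentiating in $t_i$ gives $\la c_i(y_t),c_i(y)\ra=1$, and so $c_i(y_t)=c_i(y)$.

\smallskip\noindent\emph{Step III: The product.} Let $T$ be the symmetric trilinear form with $T(y,y,y)=p_3(x(y))$, and define $\la u\circ v,w\ra=T(u,v,w)$. This product is commutative, and all $L_y$ are symmetric. Taking the gradients of $p_1(x(y))$, $p_2(x(y))=|y|^2$ and $p_3(x(y))$ gives, on $\mathcal U$,
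\[
 e=\sum_ic_i,\qquad y=\sum_ix_ic_i,\qquad y\circ y=\sum_ix_i^2c_i,
\]
where $e$ is a constant vector. Applying the last two identities at $y_t$, for all small $t$, yields
\[
 c_i\circ c_j=\delta_{ij}c_i.
\]
Write $y^2=y\circ y$ and $y^3=y\circ y^2$. We get $e\circ y=y$ and $y^2\circ y^2=y\circ y^3$ on $\mathcal U$, and by density everywhere. The derivative of the latter identity is
\[
 4L_{y^2}L_y-L_yL_{y^2}=L_{y^3}+2L_y^3 .
\]
The right side is symmetric. Subtracting the transpose gives $5(L_{y^2}L_y-L_yL_{y^2})=0$. We have thus obtained a Euclidean Jordan algebra. The minimal polynomial of $y\in\mathcal U$ is $h(\cdot,y)$, so the rank is $k$ and $h$ is the characteristic polynomial.

\smallskip\noindent\emph{Step IV: Simplicity.} Suppose that the algebra is an orthogonal sum of two non-zero ideals. Then $h=h_1(z,y_1)h_2(z,y_2)$, where $h_1,h_2$ are their characteristic polynomials. Choose $y_1,y_2$ so that each factor has simple roots. Shift $y_2$ by a multiple of the unit of its ideal, so that the two factors have a common root $z$. At this point
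\[
 \Delta h+\theta h_{zz}=2\theta\,\partial_zh_1\,\partial_zh_2\ne0,
\]
which contradicts~\eqref{normal}.
\end{proof}

\section{Proof of the main theorems}\label{s3}

\subsection{Proofs for Theorem~\ref{thm_F} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm_F}]
Apply Theorem~\ref{thm_dunkl} with $W=S_N$, $x=w_0b$ and $y=a$, and average over $w_0$. This gives~\eqref{main_F}. The matrix $\Sigma_\theta$ is doubly stochastic, being an average of permutation matrices.

Its $j$-th column is the occupation measure of the particle $w_t(j)$, weighted by $e^{-t}\dv t$. This particle starts at a uniform site and is resampled uniformly at rate $N\theta$. The column therefore attaches stick-breaking weights with $\mathrm{Beta}(1,N\theta)$ proportions to independent uniform sites. This is Sethuraman's construction~\cite{Sethuraman94} of the stated Dirichlet law. The transpositions form a conjugacy class, so $(w_t^{-1})$ has the same law as $(w_t)$. This proves the claim for the rows.
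\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_mono}]
Let $(v_t)$ be the stationary walk with rate one, and put
\[
 \Sigma_\theta^{(s)}=\int_0^\infty\theta^{-1}e^{-t/\theta}v_{s+t}\,\dv t.
\]
For every $s\ge0$ this matrix has the law of $\Sigma_\theta$. The identity
\[
 \frac{1+\theta u}{1+\theta'u}=\frac\theta{\theta'}+\Big(1-\frac\theta{\theta'}\Big)\frac1{1+\theta'u}
\]
shows that the exponential law of mean $\theta'$ is the convolution of the exponential law of mean $\theta$ with a probability measure $\pi$ on $[0,\infty)$. Hence $\Sigma_{\theta'}^{(0)}=\int\Sigma_\theta^{(s)}\pi(\dv s)$, and Jensen's inequality applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_ht}]
By~\eqref{main_F}, the Bessel function in question is the joint characteristic function of
\[
 Z_j=\int_0^\infty e^{-t}a^{(N)}_{w_t(j)}\,\dv t,\qquad 1\le j\le k.
\]
Their common law $\nu_N$ converges weakly to $\nu$. Compare the particles $w_t(1),\ldots,w_t(k)$ with $k$ independent copies of one particle, which define independent variables $Z_j'$ of law $\nu_N$.

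In both systems each particle jumps to each empty site at rate $\theta_N$. The other moves, taken over both systems, have total rate at most $2k^2\theta_N$. So the systems can be coupled to agree on $[0,T]$, outside an event of probability at most $k^2/N+2k^2\theta_NT$. When they agree, $Z_j-Z_j'=e^{-T}(R_j-R_j')$, where $R_j$ and $R_j'$ are the same integrals restarted at time $T$. Both have law $\nu_N$, and $(\nu_N)$ is tight. Let $N\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Reality of the roots}

Until the end of Section~\ref{s3.4}, $k\ge2$ and $\beta$ are fixed, and $N$ runs through an infinite set of sizes for which some $Q$ satisfies~\eqref{moments}.

\begin{lemma}\label{lem_real}
Almost surely, $Q$ is affine in each variable, and $(z,a)\mapsto Q(z\one-a)$ is hyperbolic of degree $k$. Moreover, for all $z\in\R$, $a\in\R^N$ and $n\ge1$,
\begin{equation}\label{onepoint}
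 \E Q(z\one-a)^n=\E\prod_{i=1}^k(z-x_i^k)^n,
\end{equation}
where $x^k$ is the $k$-th level of the corners process with top row $a$.
\end{lemma}

\begin{proof}
In $k$ variables, $\widehat P_{(n^k)}(x)=(x_1\cdots x_k)^n$. By~\eqref{branching} and~\eqref{moments}, for positive $a$ the variable $Q(a)$ has the moments, and hence the law, of the bounded variable $x_1^k\cdots x_k^k$. In particular $Q(\one)=1$. Using rational points and continuity, we get almost surely
\[
 |Q(a)|\le(\max_ia_i)^k\quad\text{for all }a\in(0,\infty)^N.
\]
It follows that $Q$ is homogeneous of degree $k$ and that its coefficients are bounded by a deterministic constant. Both sides of~\eqref{moments} are then polynomials, so~\eqref{moments} holds on $\R^N$. Applying it at $z\one-a$ gives~\eqref{onepoint}.

Let $m$ be the largest power of $a_i$ which occurs in $Q$ with positive probability. Then $\E Q^2$ has degree $2m$ in $a_i$. Since $P_{(2^k)}$ has degree $2$ in $a_i$, we get $m=1$.

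It remains to show that the roots are real. Fix $a\in\R^N$. The polynomial $q(z)=Q(z\one-a)$ is monic of degree $k$, and its roots $\zeta_1,\ldots,\zeta_k\in\C$ are bounded by a deterministic constant. By~\eqref{onepoint}, $q(z)$ has the law of $\prod_i(z-x_i^k)$ for each real $z$. Fubini's theorem gives
\begin{equation}\label{jensen}
 \E\sum_iJ_R(\zeta_i)=\E\sum_iJ_R(x_i^k),\qquad J_R(\zeta):=\int_{-R}^R\log\frac{|z-\zeta|}{|z|}\,\dv z .
\end{equation}
For bounded real $\zeta$, direct integration gives $J_R(\zeta)=O(1/R)$. Also, $\int_\R\frac12\log(1+\eta^2/t^2)\,\dv t=\pi|\eta|$. Together these show that $J_R(\zeta)\to\pi|\mathrm{Im}\,\zeta|$ as $R\to\infty$, uniformly on bounded subsets of $\C$. Thus~\eqref{jensen} yields $\E\sum_i|\mathrm{Im}\,\zeta_i|=0$. Almost surely the roots are real for all rational $a$, and by continuity for all $a$.
\end{proof}

\subsection{The Gaussian limit}

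Let $E_N=\one^\perp\subset\R^N$, and define the hyperbolic polynomial
\[
 h_N(z,y)=Q\big(z\one-\sqrt{N\theta}\,y\big),\qquad y\in E_N.
\]
We write $x(y)$ for its roots. Since $Q$ is affine in each variable, it is harmonic on $\R^N$. Splitting the Laplacian along $E_N$ and $\one/\sqrt N$ gives
\begin{equation}\label{harm}
 \Delta h_N+\theta\,\partial_z^2h_N=0 .
\end{equation}
Let $g$ be a standard Gaussian vector in $E_N$, independent of $Q$. The next lemma is a moment version of the Gaussian universality of corners; compare~\cite{Cuenca21}.

\begin{lemma}\label{lem_gauss}
For all real $z$ and $n\ge1$, one has $\E h_N(z,g)^n\to\E\phi(z,\gamma)^n$.
\end{lemma}

\begin{proof}
Expand the product in~\eqref{onepoint} in Jack polynomials. By~\eqref{branching}, it suffices to show that $\E\widehat P_\lambda(\sqrt{N\theta}\,g)\to\E\widehat P_\lambda(\gamma)$ whenever $\lambda$ has at most $k$ parts.

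We have $\widehat P_\lambda(a)=P_\lambda(a/N)/P_\lambda(\one/N)$, and $P_\lambda$ is a polynomial in the power sums whose coefficients do not depend on $N$. The denominator tends to the coefficient of $p_1^{|\lambda|}$, which is non-zero~\cite[Section VI.10]{Macdonald_book}. Hence $\E\widehat P_\lambda(a)$ has the same limit for all sequences of random vectors $a\in\R^N$ such that
\begin{equation}\label{VK}
 p_m(a/N)\to\theta\,\delta_{m,2}\quad\text{in $L^p$, for all $m\ge1$ and $p<\infty$.}
\end{equation}
The vector $\sqrt{N\theta}\,g$ satisfies~\eqref{VK}. So does the Gaussian $\beta$-ensemble of size $N$. Indeed, there $p_1(a)$ is centred Gaussian with variance $N$, and $p_2(a)$ is chi-squared with $N+\theta N(N-1)$ degrees of freedom. The tridiagonal model~\cite{DE02} gives $\max_i|a_i|/N\to0$ in every $L^p$, which handles $m\ge3$. For this ensemble, $\E\widehat P_\lambda(a)=\E\widehat P_\lambda(\gamma)$ for all $N\ge k$ by~\eqref{branching}. This identifies the limit.
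\end{proof}

Put $X_N=x(g)$. By Lemma~\ref{lem_gauss} and interpolation in $z$, the coefficients of $h_N(\cdot,g)$ are bounded in every $L^p$, and hence so are its roots. Passing to a subsequence, $X_N$ converges in law and in moments to a vector $X\in\R^k$ such that
\begin{equation}\label{limit}
 \E\phi(z,X)^n=\E\phi(z,\gamma)^n,\qquad z\in\R,\ n\ge1.
\end{equation}
This involves only one $z$ at a time, so it does not directly identify the law of $X$. We next extract the information that we need.

Define a random vector $r$ and a random positive semi-definite operator $S$ on $E_N$ by
\[
 p_1(x(y))=\la r,y\ra,\qquad|x(y)|^2=\la y,Sy\ra,
\]
and put
\begin{equation}\label{D}
 D=k+\theta k(k-1).
\end{equation}
At this stage $D$ is only a real number.

\begin{lemma}\label{lem_chi}
One has $\tr S\to D$ in $L^p$ for every $p<\infty$. Moreover, $|X|^2$ has the moments of the chi-squared law with $D$ degrees of freedom.
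\end{lemma}

\begin{proof}
From the density of $\gamma$ we see that $p_1(\gamma)$ is centred Gaussian with variance $k$ and is independent of $\mathring\gamma$, and that $|\mathring\gamma|^2$ is chi-squared with $D-1$ degrees of freedom. By~\eqref{limit}, for every $\ell\ge1$ the polynomial
\begin{equation}\label{expansion}
 w\mapsto\E\Big(\prod_i(1+wX_i)-1\Big)^\ell=\E\big(e_1(X)w+e_2(X)w^2+\ldots\big)^\ell
\end{equation}
is the same for $X$ as for $\gamma$. The coefficients of $w^\ell$ and $w^{\ell+1}$ show that $\E e_1^\ell$ and $\E e_1^{\ell-1}e_2$ agree. Since $|\mathring x|^2=(1-1/k)e_1^2-2e_2$, we get
\begin{equation}\label{three}
 \E p_1(X)^2=k,\qquad\E p_1(X)^4=3k^2,\qquad\E p_1(X)^2|\mathring X|^2=k(D-1).
\end{equation}

Given $Q$, the variable $p_1(X_N)$ is centred Gaussian with variance $|r|^2$. Thus $|r|^2$ is bounded in every $L^p$, and~\eqref{three} gives $\E|r|^2\to k$ and $\E|r|^4\to k^2$. Hence $|r|^2\to k$ in every $L^p$. The coefficient of $z^{k-2}$ in~\eqref{harm} reads
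\[
 \tr S=|r|^2+\theta k(k-1),
\]
which proves the first claim.

Let $\mathring S=S-rr^{\mathsf T}/k$, so that $|\mathring x(y)|^2=\la y,\mathring Sy\ra$ and $\tr\mathring S\to D-1$. Wick's formula gives
\[
 \E p_1(X_N)^2|\mathring X_N|^2=\E\big[|r|^2\,\tr\mathring S+2\la r,\mathring Sr\ra\big].
\]
Comparing with~\eqref{three}, we get $\E\la r,\mathring Sr\ra\to0$.

Let $\hat r=r/|r|$, or a fixed unit vector if $r=0$. Write $g=g'+\xi\hat r$ with $\xi=\la\hat r,g\ra$. Then $\xi$ is standard Gaussian and independent of $(Q,g')$. We have $p_1(X_N)=|r|\xi$ and, by~\eqref{lip},
\[
 |\mathring X_N-\mathring x(g')|^2\le\xi^2\la\hat r,\mathring S\hat r\ra\to0\quad\text{in probability}.
\]
Hence $p_1(X)$ is centred Gaussian with variance $k$ and is independent of $\mathring X$.

The two sides of~\eqref{limit} are therefore the convolutions of the polynomials $\E\phi(z,\mathring X)^n$ and $\E\phi(z,\mathring\gamma)^n$ with the same Gaussian law. This convolution preserves leading terms, so it is injective on polynomials. Thus~\eqref{limit} also holds for $\mathring X$ and $\mathring\gamma$. For these vectors $e_1=0$, and the coefficient of $w^{2\ell}$ in~\eqref{expansion} gives $\E|\mathring X|^{2\ell}=\E|\mathring\gamma|^{2\ell}$. The second claim follows from $|X|^2=|\mathring X|^2+p_1(X)^2/k$ and independence.
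\end{proof}

\subsection{Reduction to finite dimension}\label{s3.4}

\begin{proposition}\label{prop_dim}
The number $D$ is an integer. There is a random hyperbolic polynomial $h$ of degree $k$ on $\R\times\R^D$ which satisfies the hypotheses of Proposition~\ref{prop_eq}.
\end{proposition}

\begin{proof}
Let $t_j=\tr S^j$, so that $0\le t_j\le t_1^j$. Since $|X_N|^2=\la g,Sg\ra$, Lemma~\ref{lem_chi} gives
\[
 \E[t_1^2+2t_2]\to D^2+2D,\qquad\E[t_1^3+6t_1t_2+8t_3]\to D^3+6D^2+8D.
\]
As $t_1\to D$ in every $L^p$, we find in turn that $\E t_2\to D$, $\E t_1t_2\to D^2$ and $\E t_3\to D$. Let $\mu_j\ge0$ be the eigenvalues of $S$. Then
\begin{equation}\label{projection}
 \varepsilon_N:=\sum_j\mu_j(1-\mu_j)^2=t_1-2t_2+t_3\to0\quad\text{in }L^1.
\end{equation}
Let $F_N$ be spanned by the eigenvectors with $\mu_j>1/2$. We have
\begin{equation}\label{split}
 \sum_{\mu_j\le1/2}\mu_j\le4\varepsilon_N,\qquad\sum_{\mu_j>1/2}(1-\mu_j)^2\le2\varepsilon_N,\qquad\dim F_N\le2t_1.
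\end{equation}
It follows that $|\dim F_N-t_1|\le4\varepsilon_N+2\sqrt{t_1\varepsilon_N}$, so $\dim F_N\to D$ in probability. Hence $D$ is an integer, and $\dim F_N=D$ with probability tending to one. We work on this event.

Identify $F_N$ with $\R^D$ by an orthonormal basis chosen measurably in $Q$. Let $\tilde h_N$ be the restriction of $h_N$ to $\R\times F_N$. The bound $|x(y)|^2\le t_1|y|^2$ shows that the coefficients of $\tilde h_N$ are tight. Let $h$ be a subsequential limit in law. It is hyperbolic of degree $k$, and its roots satisfy $|x(y)|=|y|$ by the second bound in~\eqref{split}.

Let $v_j$ be orthonormal eigenvectors of $S$. By~\eqref{harm},~\eqref{hess} and~\eqref{split},
\[
 \big|\Delta\tilde h_N+\theta\,\partial_z^2\tilde h_N\big|(z,y)=\Big|\sum_{\mu_j\le1/2}\partial_{v_j}^2h_N(z,y)\Big|\le4C_k\big(|z|+\sqrt{t_1}\,|y|\big)^{k-2}\varepsilon_N .
\]
Thus $h$ satisfies~\eqref{normal}.

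Finally, let $Y$ be the projection of $g$ onto $F_N$. Given $Q$, it is a standard Gaussian vector in $\R^D$. By~\eqref{lip} and~\eqref{split},
\[
 \E\big[\,|X_N-x(Y)|^2\,\big|\,Q\big]\le4\varepsilon_N.
\]
Roots depend continuously on coefficients. Hence, for $Y$ independent of $h$, the roots of $h(\cdot,Y)$ have the law of $X$. Now~\eqref{limit} with $n=2$ is the remaining hypothesis of Proposition~\ref{prop_eq}.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm_M} and Corollary~\ref{cor_ghost}}

That (1) implies (2) is shown in Appendix~\ref{app}. Taking $s=(n,\ldots,n)$ and $Q=Q_k$ shows that (2) implies (3).

Assume (3). There is nothing to prove for $k=1$. For $k\ge2$, Propositions~\ref{prop_dim} and~\ref{prop_eq} give a hyperbolic polynomial on $\R\times\R^D$ which satisfies~\eqref{normal} and~\eqref{eikonal}. By Theorem~\ref{thm_jordan}, there is a simple Euclidean Jordan algebra of rank $k$ and dimension $D=k+\beta k(k-1)/2$. By~\eqref{JNW}, the pair $(k,\beta)$ is admissible. This proves Theorem~\ref{thm_M}.

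For Corollary~\ref{cor_ghost}, take $b=(1,1,1,1,0,\ldots,0)$ in~\eqref{ghost}. Then $e_j(c)=0$ for $j>4$, so $P_{(n^4)}(c)=e_4(c)^n$. Also $P_{(n^4)}(b)=1$. The random polynomial $Q(a)=e_4(c)$ therefore satisfies~\eqref{moments} with $k=4$. If $\beta\notin\{1,2,4\}$, this is possible for only finitely many $N$.\qed

\section{Discussions}\label{s4}

\subsection{Smooth couplings}

Using the same Dirichlet vectors in~\eqref{corners} for all $a$, with each level ordered, couples the corners processes continuously in $a$. This works for every $\beta$. The obstruction in Theorem~\ref{thm_M} appears as soon as one asks for enough derivatives, so it is not an effect of restricting to polynomials.

\begin{proposition}
Fix $k$ and $\beta$. Suppose that, for infinitely many $N$, there is a random function $f\in C^k(\R^N)$ such that $f(a)$ has the law of $x_1^k\cdots x_k^k$ for every top row $a$. Then $(k,\beta)$ is admissible.
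\end{proposition}

\begin{proof}
Almost surely $|f(a)|\le|a|^k$ for all $a$. By Taylor's theorem, $\varepsilon^{-k}f(\varepsilon a)$ converges to a random polynomial $Q(a)$ as $\varepsilon\to0^+$. For every $\varepsilon>0$ it has the law of $f(a)$. Hence $Q$ satisfies~\eqref{moments}.
\end{proof}

\subsection{Finite size and positivity}

Our proof gives no explicit size beyond which~\eqref{moments} fails in the non-admissible cases. Some restriction on $N$ is needed: for $N=k+1$, the polynomial $\sum_i\sigma_i\prod_{l\ne i}a_l$ satisfies~\eqref{moments} for every $\beta$. The proof also keeps $\beta$ fixed, and it does not decide whether exact models exist along $\beta=2c/N$.

The positivity conjecture for $\beta$-multiplication (see~\cite{GM20}) asks for a random spectrum $c$ which satisfies the second identity in~\eqref{ghost}, for one pair of positive vectors $a,b$ at a time. Corollary~\ref{cor_ghost} does not decide that conjecture. It shows that, for $\beta\notin\{1,2,4\}$ and large $N$, the conjecture cannot be proved by finding a substitute for the minors of a Haar matrix.

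\appendix

\section{The admissible cases}\label{app}

We prove that (1) implies (2) in Theorem~\ref{thm_M}. The construction is that of the Dirichlet law on a symmetric cone; compare~\cite{CL96}.

Let $V$ be the simple Euclidean Jordan algebra of rank $k$ with $d=\beta$ in~\eqref{JNW}, or $V=\R$ if $k=1$. Equip it with the trace inner product. Let $e$ be its unit, $\Omega$ its open cone, and $\det_1,\ldots,\det_k=\det$ its principal minors. For a partition $\lambda$ with at most $k$ parts, put $M_\lambda=\prod_j\det_j^{\lambda_j-\lambda_{j+1}}$. We use three standard facts.

\begin{enumerate}
\item[(a)] There is a random $\eta\in\overline\Omega$ with $\E\exp(-\la s,\eta\ra)=\det(e+s)^{-\theta}$ for $e+s\in\Omega$. A sum of at least $k$ independent copies lies in $\Omega$ almost surely~\cite[Chapter VII]{FK94}.
\item[(b)] The triangular group acts linearly on $V$ and transitively on $\Omega$. Its elements $\tau$ satisfy $\det_j(\tau y)=\det_j(\tau e)\det_j(y)$, and $\det(e+\tau^*s)=\det(u+s)/\det u$ with $u=(\tau e)^{-1}$~\cite[Chapters III and VI]{FK94}.
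\item[(c)] The spherical polynomials of $V$ are multiples of the Jack polynomials $P_\mu(s)$ in the eigenvalues of $s$. The differential operator $M_\lambda(\partial_s)$ applied to $P_\mu(s)$ vanishes at $s=0$ unless $\mu=\lambda$ (\cite[Chapter XI]{FK94}, \cite{Macdonald87}).
\end{enumerate}

Let $\eta_1,\ldots,\eta_N$ be independent copies of $\eta$, and put
\[
 Y_a=\sum_ia_i\eta_i,\qquad Q_j(a)=\frac{\det_j(Y_a)}{\det_j(Y_{\one})}.
\]
These polynomials are positive on $(0,\infty)^N$. By (a) and the Cauchy identity for Jack polynomials~\cite[Section VI.10]{Macdonald_book}, for small $s$ we have
\[
 \E\exp\la s,Y_a\ra=\prod_i\det(e-a_is)^{-\theta}=\sum_\mu b_\mu P_\mu(a)P_\mu(s),
\]
with constants $b_\mu$. By (c), $\E M_\lambda(Y_a)=C_\lambda P_\lambda(a)$ with $C_\lambda$ independent of $a$.

By (b), weighting the law of $(\eta_i)$ by $\exp(-\la u-e,Y_{\one}\ra)$, with $u\in\Omega$, and normalising gives the law of $(\tau\eta_i)$ for a triangular $\tau$. The $Q_j$ are unchanged by $\tau$, so their joint law is unaffected by this weight. By uniqueness of Laplace transforms, $(Q_1,\ldots,Q_k)$ is independent of $Y_{\one}$. Therefore
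\[
 \E\prod_jQ_j(a)^{\lambda_j-\lambda_{j+1}}=\frac{\E M_\lambda(Y_a)}{\E M_\lambda(Y_{\one})}=\widehat P_\lambda(a).
\]
Thus $(Q_j(a))_{j\le k}$ has the joint moments, and hence the law, of the bounded vector $(x_1^j\cdots x_j^j)_{j\le k}$. Now~\eqref{main_M} follows from~\eqref{HO}.\qed

\end{document}
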